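# Long-Horizon Competition between Large Teams with Independent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing mean-field guarantees for zero-sum team games concern a fixed horizon, and their error per step grows with it. We remove this dependence for finite state and action spaces, time-homogeneous independent agent dynamics, and arbitrary Lipschitz rewards. No ergodicity, aperiodicity or convexity is assumed. When past play is public, the max-min value of the $N$-agent game is within $O(N^{-1/2})$ per step of the mean-field value at every horizon $T$, and identical Markov policies attain this bound. The constant depends only on the transition kernels and the Lipschitz constant of the reward. For a stationary reward, the mean-field value per step converges at rate $O(T^{-1/2})$. A single identical policy, which observes past action frequencies, nearly guarantees the limit for all large $N$ and $T$. Both exponents are optimal. We also characterize the dynamics for which the long-run game has a value for every Lipschitz reward, when all agents start in end components. The main tool is an online rule by which one controlled population tracks another for all time. An example shows that horizon-free approximation can fail if each agent undergoes even one coupled transition.

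## 1 Introduction

In a zero-sum mean-field team game (ZS-MFTG), two large teams compete for a reward that depends on their state distributions. Guan, Afshari and Tsiotras [2] approximate the $N$-agent game by a deterministic game between two distributions. Jeloka, Guan and Tsiotras [1] build a learning method on this approximation, with one shared policy per team and transfer between team sizes.

These guarantees hold for a **fixed horizon**. Their proofs add up one sampling error per step, weighted by the Lipschitz constant of the remaining value function. Even when agents move independently, this gives an error per step of order $T/\sqrt N$. The bound says nothing once $T$ exceeds $\sqrt N$, which is the regime of any contest that continues indefinitely.

Three obstacles stand in the way of a long-horizon theory. First, **sampling errors need not be forgotten**, because agents can make irreversible moves and an opponent can react to each fluctuation. Second, **the long-run limit need not exist**: zero-sum games with compact state or action spaces can have oscillating values [9], even when each player controls a separate system [7, 8]. Third, **the max-min and min-max values can differ**. Equality is proved in [1] for independent dynamics with concave–convex rewards, and broader conditions are posed there as an open problem.

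We resolve these long-horizon questions for independent dynamics, the class that contains the rock–paper–scissors games of [1].

> **Contributions.** For finite, time-homogeneous, independent dynamics, Lipschitz rewards and public past play, we prove:
>
> (i) a *horizon-free approximation*, with error $O(N^{-1/2})$ per step for every $T$, attained by identical policies (Theorem 1);
>
> (ii) the existence of a *uniform long-run max-min value* for stationary rewards, with error $O(N^{-1/2}+T^{-1/2})$, so that the limits in $N$ and $T$ commute (Theorem 2);
>
> (iii) an *exact criterion* on the dynamics for the long-run game to have a value for every reward, from initial conditions in end components (Theorem 3).
>
> Section 5 shows that both exponents are optimal and that independence cannot be dropped.

**Table 1: Comparison with related work.**

| Work | Opponent | Finite-population error per step | Long-run value | Dynamics |
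|---|---|---|---|---|
| ZS-MFTGs [1, 2] | yes | grows with $T$ | not treated | Lipschitz coupling |
| Restless bandits [5] | no | $O(N^{-1/2})$, long-run average | yes | unichain, aperiodic |
| Gambling games [7] | yes | not treated | yes | strongly acyclic |
| **This paper** | yes | $O(N^{-1/2})$, every $T$ | yes, uniform | any independent |

**Related Work.** Long-run control of one population is studied by Bäuerle [3] and, under budget constraints that we do not treat, in the restless bandit literature [4–6]. There the population is steered toward a stationary target. Our target is arbitrary and is chosen online by an adversary.

Flesch, Schoenmakers and Vrieze [10] study finite stochastic games in which each player controls a separate chain, without a population limit. Garrec [8] obtains a uniform value when one side is strongly communicating. Laraki and Renault [7] obtain a limit value under strong acyclicity and show that weak acyclicity is insufficient. Populations of general Markov decision processes satisfy neither strong condition.

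Several ingredients are borrowed. Playing a virtual game alongside the real one is the "control with a guide" of Krasovskii and Subbotin [13]; see [14] for stochastic games. Serving the largest backlog comes from queueing [15], and end components come from [16]. Proposition 3 is a case of the Mertens–Zamir-type characterization of [7, 11], and the strategy built on it follows the idea used for splitting games [12]. The new ingredients are the tracking bound of Proposition 1 and the reduction of arbitrary independent dynamics to the setting of Proposition 3.

## 2 Problem Formulation and Mean-Field Approximation

The Blue team has $N_1$ agents with finite state and action spaces $\mathcal X,\mathcal U$. The Red team has $N_2$ agents with finite spaces $\mathcal Y,\mathcal V$. Put $N=\min\{N_1,N_2\}$. The empirical distributions (EDs) of the teams at time $t$ are $\mu^N_t$ and $\nu^N_t$. We write $\|\cdot\|$ for the $\ell_1$ norm.

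**Dynamics and Rewards.** The following assumptions hold throughout, except in Section 5.3.

**Assumption 1 (Independent Dynamics).** Given their states and actions, agents move independently, according to fixed kernels $f(x'|x,u)$ for Blue and $g(y'|y,v)$ for Red.

**Assumption 2 (Lipschitz Rewards).** Red pays Blue $r_t(\mu_t^N,\nu_t^N)$ at time $t$, where
$$|r_t(\mu,\nu)-r_t(\mu',\nu')|\le L_t(\|\mu-\mu'\|+\|\nu-\nu'\|).$$

The letter $C$ denotes constants that depend only on $f$ and $g$.

**Information Structure.** All current states, and all past states and actions, are public. Given this history, agents randomize independently, possibly with different rules. This enlarges the policy sets of [1] for both teams, so Red knows everything on which Blue's rules depend. A policy is *identical* if agents in the same state always use the same action distribution. It is *identical Markov* if it has the form $\phi_t(u|x,\mu^N_t,\nu^N_t)$.

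**Optimization Objective.** For given initial states, the lower value is
$$\underline J^N_T=\sup_{\text{Blue}}\ \inf_{\text{Red}}\ \mathbb E\sum_{t=0}^{T-1}r_t(\mu^N_t,\nu^N_t).$$

**Mean-Field Approximation.** A *population* is a probability vector on states. A *flow* from a population $\mu$ is a probability vector $\rho$ on state–action pairs with state marginal $\mu$. It leads to the population
$$\rho f=\sum_{x,u}\rho(x,u)f(\cdot|x,u).$$
In each step of the *lower game*, Blue announces a flow and Red then chooses one. This deterministic game has perfect information. Its value $\underline J^\infty_T(\mu_0,\nu_0)$ is given by the max-min dynamic program of [1, 2]. The *upper game*, with value $\bar J^\infty_T$, reverses the order of moves.

**Cores and Exits.** We describe Blue's dynamics and use the same notation for Red's. An *end component* is a nonempty set of state–action pairs whose transitions stay among its states and connect them strongly. A pair is *internal* if it belongs to an end component, and is an *exit* otherwise. A state with no internal action is *transient*. The internal pairs split into maximal end components with disjoint state sets. On each of these, let $P$ be the chain that chooses a uniformly random internal action.

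Let $p$ be a common multiple of the periods of these chains for both teams. From now on we append the *clock* $t \bmod p$ to every state. A maximal end component with cyclic classes $D_0,\dots,D_{d-1}$ then splits into the $d$ *cores*
$$\{(x,s):x\in D_{(i+s)\bmod d}\},\qquad i=0,\dots,d-1.$$
Internal actions keep an agent in its core. A *node* is a core or a single transient state. Let $\mathcal E$ be the set of exits, with clocks appended.

**Lemma 1.** *There are $\ell\ge1$, $c>0$ and a function $h\ge1$, constant on nodes, such that:*

*(a) $P^i(x,x')\ge c$ whenever $i\ge\ell$, the states $x,x'$ lie in the same core, and the clock of $x'$ exceeds that of $x$ by $i$ modulo $p$;*

*(b) $h(x)-\sum_{x'}f(x'|x,u)h(x')\ge1$ for every exit $(x,u)$.*

For a vector $e$ on states, let $[e]$ be the vector of its sums over nodes. For a vector $b$ on exits, put
$$\Gamma b=\sum_{(x,u)\in\mathcal E}b(x,u)\big([f(\cdot|x,u)]-[\mathbf 1_x]\big).$$
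Every signed vector $\rho$ on pairs with state marginal $e$ satisfies
$$[\rho f]=[e]+\Gamma(\rho|_{\mathcal E}).\tag{1}$$
Let $H$ be the maximum of $h$ over both teams. By Lemma 1(b), along every mean-field play,
$$\textstyle\sum_t\rho_t(\mathcal E)\le H.\tag{2}$$

## 3 Backlog Tracking

A *follower* population $\tilde\mu_t$ tries to stay close to a *leader* $\mu_t$ with the same kernel. It sees the leader's flow $\rho_t$ before choosing its own flow $\tilde\rho_t$. Either population may be disturbed. With $e_t=\mu_t-\tilde\mu_t$, define the disturbances by
$$\xi_0=e_0,\qquad \xi_{t+1}=e_{t+1}-(\rho_t-\tilde\rho_t)f.$$

Simply copying the leader allows errors to accumulate. Our follower therefore records a *backlog* $b_t\in\mathbb R^{\mathcal E}$ of exits that the leader has taken and it has not. Its spare mass spreads through the cores and works off this backlog. The rule also accepts additions $j_t\ge0$ to the backlog, which are needed only for Theorem 2. Superscripts $\pm$ denote positive and negative parts.

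> **Algorithm 1 (Backlog Tracking).** Set $b_0=j_0$. At time $t$, write $\rho_t(x,u)=\mu_t(x)\pi_t(u|x)$.
>
> 1. At each state $x$, let the mass $\min\{\mu_t(x),\tilde\mu_t(x)\}$ use $\pi_t(\cdot|x)$. The leader's uncopied flow is $\rho_t^+(x,u)=e_t^+(x)\pi_t(u|x)$.
> 2. Allocate the spare mass $e_t^-(x)$ as a flow $\rho_t^-(x,\cdot)$.
>    - At a core state, send $\min\{e_t^-(x),\sum_u b_t(x,u)\}$ through exits, at most $b_t(x,u)$ through each. Spread the rest uniformly over the internal actions.
>    - At a transient state, set $\rho_t^-(x,u)=(b_t(x,u)-z)^+$, choosing the level $z\in\mathbb R$ so that the total is $e_t^-(x)$.
> 3. Set $b_{t+1}=b_t+(\rho_t^+-\rho_t^-)|_{\mathcal E}+j_{t+1}$.

Define
$$M_t=\sum_{s\le t}([\xi_s]-\Gamma j_s),\qquad \delta_t=\max_{s\le t}\|M_s\|,\qquad \omega_t=\|\xi_t\|+\|j_t\|.$$

**Proposition 1.** *There is $\theta\in(0,1)$, depending only on the kernel, such that for every leader, all disturbances and all $t$,*
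$$\|e_t\|\le C\Big(\delta_t+\sum_{s\le t}\theta^{t-s}\omega_s\Big).$$

Disturbances inside cores are thus forgotten geometrically. Disturbances between nodes have a lasting effect only through their signed partial sums.

### 3.1 Theoretical Guarantees for Finite Populations

In a finite team, the partial sums form a martingale whose total variance is $O(1/N)$, however long the game lasts. This gives the first main result.

**Theorem 1.** *Let $\Delta=CN^{-1/2}\sum_{t<T}L_t$. For all $T,N_1,N_2$ and all initial states, with EDs $(\mu_0,\nu_0)$:*

*(a) $|\underline J^N_T-\underline J^\infty_T(\mu_0,\nu_0)|\le\Delta$.*

*(b) An identical Markov policy, which may depend on $T,N_1,N_2$, guarantees $\underline J^\infty_T(\mu_0,\nu_0)-\Delta$ against every Red policy.*

*(c) The same guarantee is achieved for all team sizes by one identical policy. It uses the history of both teams' EDs and Red's past state–action frequencies.*

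Both policies have exploitability at most $2\Delta$. Since rewards may vary with time, the theorem covers average, discounted and terminal criteria.

## 4 The Long-Run Game

Now let $r_t=r$, with Lipschitz constant $L$. The long-run game has two time scales.

A population is *settled* if it is carried by cores. Its *profile* is then $[\mu]$, a probability vector on cores. For vectors on nodes, write $m\preceq m'$ if $m'=m+\Gamma b$ for some $b\ge0$. For a profile $m$, let $A(m)$ be the set of profiles $m'\succeq m$.

**The Internal Game.** Restrict both teams to internal pairs, so that profiles never change. Let $J^\circ_T$ be the value of the restricted lower game.

**Proposition 2.** *There is an $L$-Lipschitz function $\underline\Lambda$ on pairs of profiles such that*
$$|J^\circ_T(\mu,\nu)-T\underline\Lambda([\mu],[\nu])|\le CL$$
*for all settled $\mu,\nu$ at clock $0$ and all multiples $T$ of $p$.*

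**The Game of Irreversible Moves.** On the slow scale, the teams trade irreversible changes of profile.

**Proposition 3.** *For every Lipschitz function $\Lambda$ on pairs of profiles, there is a unique continuous $W=W[\Lambda]$ such that, for all $(m,n)$:*

*(W1) $W(m',n)\le W(m,n)\le W(m,n')$ for all $m'\in A(m)$ and $n'\in A(n)$;*

*(W2) $\Lambda(m',n)\ge W(m',n)=W(m,n)$ for some $m'\in A(m)$;*

*(W3) $\Lambda(m,n')\le W(m,n')=W(m,n)$ for some $n'\in A(n)$.*

*Moreover, $W[\Lambda]-W[\Lambda']\le\max(\Lambda-\Lambda')$.*

**Theorem 2.** *There is a function $\underline G$ with the following properties. In each, $\underline G$ is evaluated at the initial distributions $(\mu_0,\nu_0)$.*

*(a) For all $T,N_1,N_2$,*
$$\Big|\frac{\underline J^\infty_T}{T}-\underline G\Big|\le\frac{CL}{\sqrt T},\qquad \Big|\frac{\underline J^N_T}{T}-\underline G\Big|\le CL\Big(\frac1{\sqrt T}+\frac1{\sqrt N}\Big).$$

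*(b) Let $\varepsilon\in(0,1]$. One identical Blue policy, using the information in Theorem 1(c), guarantees an expected average reward of at least $\underline G-CL(\varepsilon+N^{-1/2})$ for all team sizes and all $T\ge\varepsilon^{-2}$. Against any Blue policy, one Red policy keeps it at most $\underline G+CL(\varepsilon+N^{-1/2})$ for all $T\ge\varepsilon^{-2}$.*

*(c) If $\mu_0,\nu_0$ are settled, then $\underline G=W[\underline\Lambda]([\mu_0],[\nu_0])$.*

### 4.1 Existence of the Long-Run Value

Exchanging the teams gives functions $\bar\Lambda$ and $\bar G$ for the upper game. Where $\bar G=\underline G$, the two policies supplied by Theorem 2(b) form an approximate saddle point for all large $T$ and $N$.

Call a team *rigid* if, at each state, all its internal actions have the same transition law. For example, a team is rigid if its agents can only wait or advance through an acyclic network.

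**Theorem 3.** *(a) At settled initial conditions, $0\le\bar G-\underline G\le\max(\bar\Lambda-\underline\Lambda)$.*

*(b) The equality $\bar G=\underline G$ holds for every Lipschitz reward and every settled initial condition if and only if at least one team is rigid.*

No convexity of the reward is required. The restriction to settled initial conditions is needed: if both teams must enter absorbing states at the first step, the long-run game is an arbitrary static game.

## 5 Analytical Examples

### 5.1 The Rate in $N$ Is Optimal

Let each Blue agent be redrawn uniformly from $\{0,1\}$ at every step, and let $r=|\mu(1)-\frac12|$. For $t\ge1$ the mean-field reward is $0$. The expected finite-population reward is at least $(8N_1)^{-1/2}$, by Khintchine's inequality.

### 5.2 The Rate in $T$ Is Optimal

We fix the dynamics and, for each $T=k^2$ with $k\ge2$, give a reward with $L=1$.

Blue agents stay or move to a neighbor on the path $0-*-1$. Red agents start at $y_0$ and may move at any time to the absorbing state $y_1$. Put
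$$\psi(z)=\Big(\tfrac1{2k}-\operatorname{dist}\big(z,\tfrac2k\mathbb Z\big)\Big)^+,$$
$$r=-\mu(*)-\mu(0)\,\psi(\nu(y_1))-\mu(1)\,\psi\big(\nu(y_1)-\tfrac1k\big).$$
For every $\nu$, one end of the path is free of cost. Hence $\underline\Lambda=0$. All populations are settled, so $\underline G=0$.

Now let Red play $\nu_t(y_1)=\lfloor t/k\rfloor/k$. During two consecutive blocks of $k$ steps, a Blue agent either visits $*$ and pays at least $1$, or stays at one end and pays $\frac12$. Therefore
$$\underline J^\infty_T/T\le-\frac{\lfloor k/2\rfloor}{2k^2}\le-\frac1{6\sqrt T}.$$

### 5.3 One Coupled Transition Breaks the Approximation

Fix $\alpha\in(0,1]$, and let Red have one state. Half of the Blue agents are *operators*, who choose between states $o_1$ and $o_2$ at every step. The others are *runners*. A runner waits until it chooses to start. It then moves to $z_1$ or $z_2$ with equal probability, next from $z_i$ to $z_i'$, and finally to an absorbing state *win* or *lose*. Only this last transition is coupled, and it leads to *win* with probability
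$$\tfrac{1-\alpha}2+\alpha\min\{1,2\mu(o_i)\}.$$
Let $r=2\mu(\mathit{win})$.

In the mean-field game, every group of runners splits equally, and $\mu(o_1)+\mu(o_2)=\frac12$. Exactly half of each group wins, so $r\le\frac12$ at all times.

A finite team can start its runners one at a time, three steps apart. When a runner is at $z_i$, all operators move to $o_i$. Thus $\liminf_T\underline J^N_T/T\ge\frac{1+\alpha}2$ for every even $N_1$. The gap does not vanish as the team grows.

## 6 Conclusion

Under independent dynamics, the mean-field approximation of a zero-sum team game holds at every horizon, with the optimal rate in the team size. The long-run max-min value exists for every stationary Lipschitz reward, and identical policies nearly guarantee it.

The results assume exact observations and public past play. They do not cover coupled models such as the battlefield of [1], and Section 5.3 shows that such models need further assumptions. We do not know whether $C$ can be bounded in terms of the numbers of states and actions alone.

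## A Proof of Lemma 1

*Proof.* Part (a) follows from the convergence theorem for finite irreducible chains, applied to each cyclic class.

For (b), work without clocks, taking maximal end components and transient states as nodes. By Gordan's alternative, one of two things holds. Either some function on nodes strictly decreases in expectation along every exit, or a nonzero $b\ge0$ on exits has equal inflow and outflow at every node.

In the second case, the exits in the support of $b$ lead only to nodes with positive outflow. Choose a closed, strongly connected class of such nodes. Its supported exits and its internal pairs together form an end component that contains an exit. This is a contradiction.

So the function exists. Scale it, add a constant, and let it ignore the clock. ∎

## B Proof of Proposition 1

*Sketch of Proof.* The backlog never becomes very negative. A potential decreases whenever unmatched mass cancels or takes an exit. If little of this happens during a fixed window, both the error and the backlog were already small.

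*Proof.* For a node $\kappa$, write $e_t^\pm(\kappa)=\sum_{x\in\kappa}e_t^\pm(x)$, and put
$$\mathrm{out}_t(\kappa)=\sum_{(x,u)\in\mathcal E,\ x\in\kappa}b_t(x,u),\qquad \mathrm{in}_t(\kappa)=\sum_{(x,u)\in\mathcal E}b_t(x,u)f(\kappa|x,u).$$
Then $\Gamma b_t=\mathrm{in}_t-\mathrm{out}_t$. Since $e_{t+1}=\rho_t^+f-\rho_t^-f+\xi_{t+1}$, induction using (1) gives
$$[e_t]=\Gamma b_t+M_t.\tag{B.1}$$

**Step 1: $\|b_t^-\|\le C\delta_t$.** Backlogs at core states stay nonnegative by construction.

Let $x$ be transient. The backlog $b_s(x,u)$ can decrease only if $\rho_s^-(x,u)>0$. In that case it falls to the level $z$, before $j_{s+1}$ is added. All other backlogs at $x$ are then at most $z$, and $e_s(x)=-e_s^-(x)$. By (B.1),
$$|\mathcal U|\,z\ge\mathrm{out}_s(x)+e_s(x)=\mathrm{in}_s(x)+M_s(x).$$

Fix $t$. On transient states define
$$\beta(x)=\max_{s\le t,\,u}b_s^-(x,u),\qquad Q(x',x)=|\mathcal U|^{-1}\sum_u f(x|x',u).$$
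For $s\le t$ we have $\mathrm{in}_s(x)\ge-|\mathcal U|(\beta Q)(x)$. Since $b_0\ge0$, it follows that $\beta\le\beta Q+\delta_t\mathbf 1$.

Lemma 1(b) gives $Qh\le h-1$ on transient states. Taking the inner product with $h$ yields $\|\beta\|\le\delta_t\sum_xh(x)$, which proves the claim.

**Step 2: A potential.** Define
$$\Phi_t=2\langle h,e_t^+\rangle+\sum_{\mathcal E}b_t,$$
$$a_t=\|\min\{\rho_t^+f,\rho_t^-f\}\|,\qquad q_t=a_t+\rho_t^+(\mathcal E)+\rho_t^-(\mathcal E).$$
Thus $a_t$ is the unmatched mass that cancels at step $t$. For either sign,
$$\big\|e_{t+1}^\pm-\big(\rho_t^\pm f-\min\{\rho_t^+f,\rho_t^-f\}\big)\big\|\le\|\xi_{t+1}\|.\tag{B.2}$$
Also $\langle h,\rho_t^+f\rangle\le\langle h,e_t^+\rangle-\rho_t^+(\mathcal E)$ by Lemma 1(b). Together with $h\ge1$ and the update of the backlog, this gives
$$\Phi_{t+1}\le\Phi_t-q_t+C\omega_{t+1}.\tag{B.3}$$
Since $\|e_t\|=2\|e_t^+\|$, Step 1 gives
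$$\|e_t\|+\|b_t\|-C\delta_t\le\Phi_t\le C(\|e_t\|+\|b_t\|).\tag{B.4}$$

**Step 3: A window of length $K=\ell+p$.** Fix $t$ and put $\eta=\sum_{i=0}^{K-1}(q_{t+i}+\omega_{t+i+1})$. We claim that
$$\|e_t\|+\|b_t\|\le C(\eta+\delta_t).\tag{B.5}$$

Every pair at a transient state is an exit. Hence $e_t^\pm(\kappa)\le q_t\le\eta$ for transient nodes $\kappa$.

Extend $P$ by zero on transient states. Algorithm 1 gives $\|\rho_s^-f-e_s^-P\|\le2\rho_s^-(\mathcal E)$. By (B.2), for $0\le i\le K$ and each core $\kappa$,
$$\|e_{t+i}^--e_t^-P^i\|\le2\eta,\qquad |e_{t+i}^+(\kappa)-e_t^+(\kappa)|\le\eta,\qquad \|b_{t+i}-b_t\|\le\eta.$$

Suppose that a core $\kappa$ has $e_t^-(\kappa)>3\eta/c$. By Lemma 1(a), $e_{t+i}^-(x)>\eta$ whenever $\ell\le i<K$ and $x\in\kappa$ has clock $t+i$. This has two consequences.

- We have $e_{t+\ell}^+(\kappa)=0$, so $e_t^+(\kappa)\le\eta$.
- Each $x\in\kappa$ has clock $t+i$ for some such $i$. At that time its spare mass exceeds $\eta$, while at most $\eta$ is sent through exits. By Algorithm 1, the amount sent is therefore the whole backlog at $x$. Hence $\sum_ub_t(x,u)\le2\eta$.

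Thus every node satisfies at least one of
$$\text{(I)}\ \ e_t^-(\kappa)\le C\eta,\qquad\qquad \text{(II)}\ \ e_t^+(\kappa)+\mathrm{out}_t(\kappa)\le C\eta.$$

In both cases,
$$\mathrm{out}_t(\kappa)-\mathrm{in}_t(\kappa)\le C(\eta+\delta_t).$$
In case (I) this follows from (B.1). In case (II) it follows from Step 1, since $\mathrm{in}_t(\kappa)\ge-\|b_t^-\|$. Multiply by $h(\kappa)$ and sum over nodes:
$$\sum_{(x,u)\in\mathcal E}b_t(x,u)\Big(h(x)-\sum_{x'}f(x'|x,u)h(x')\Big)\le C(\eta+\delta_t).$$
The coefficients lie in $[1,H]$, so Step 1 gives $\|b_t\|\le C(\eta+\delta_t)$.

Now (B.1) bounds $|e_t^+(\kappa)-e_t^-(\kappa)|$ by $C(\eta+\delta_t)$ at every node. By (I) or (II), one of the two terms is at most $C\eta$. This proves (B.5).

**Step 4: Contraction.** By (B.4) and (B.5), $\Phi_t\le C_1(\eta+\delta_t)$ for a constant $C_1\ge2$. Summing (B.3) over the window gives
$$\Phi_{t+K}\le(1-1/C_1)\Phi_t+\delta_t+C\sum_{i=1}^K\omega_{t+i}.$$
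For $t<K$, (B.3) gives $\Phi_t\le C\sum_{s\le t}\omega_s$. Iterate, using that $\delta_t$ is nondecreasing, and apply (B.4). ∎

## C Proof of Theorem 1

*Sketch of Proof.* A team plays an optimal strategy in a virtual mean-field game. Its real population follows its virtual one, and the virtual opponent follows the real opponent.

We call this arrangement *emulation*. A follower's flow at time $t$ needs the leader's flows only up to time $t$. Emulation is therefore compatible with either order of moves.

**Lemma 2.** *Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ contains the history at time $t$. Suppose that, given $\mathcal F_t$, the actions and transitions of a team's agents are independent across agents. Let $\rho_t$ be the conditional mean of its state–action ED, and put $\zeta_{t+1}=\mu^N_{t+1}-\rho_tf$. Then*
$$\mathbb E\|\zeta_t\|\le\frac C{\sqrt N},\qquad \mathbb E\sup_t\Big\|\sum_{s\le t}[\zeta_s]\Big\|\le\frac C{\sqrt N}.$$

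*Proof.* Given $\mathcal F_t$, the vector $\zeta_{t+1}$ is an average of $N_1$ independent centered indicator vectors. This gives the first bound.

An agent changes node only by taking an exit. So the conditional variances of its node indicators sum to at most twice its probability of taking one. Therefore
$$\mathbb E\|[\zeta_{t+1}]\|_2^2\le\frac2{N_1}\,\mathbb E\rho_t(\mathcal E).$$
Lemma 1(b) gives $\mathbb E\rho_t(\mathcal E)\le\mathbb E\langle h,\mu^N_t-\mu^N_{t+1}\rangle$. The variances thus sum to at most $2H/N_1$. Doob's inequality gives the second bound. ∎

**Lemma 3.** *Fix a Blue strategy in the lower game, over a finite or infinite horizon. There is an identical Blue policy, using the information in Theorem 1(c), with the following property. For all team sizes and every Red policy, there is a random play $(\mu_t,\nu_t)$ of the lower game, consistent with the strategy, such that*
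$$\mathbb E\big(\|\mu_t^N-\mu_t\|+\|\nu_t^N-\nu_t\|\big)\le C/\sqrt N\quad\text{for all }t.\tag{C.1}$$
*Likewise, given a Red strategy in the lower game and any Blue policy, some Red policy achieves (C.1) with a play consistent with that strategy.*

*Proof.* Start the virtual game at the initial EDs, and use Algorithm 1 with $j=0$.

For Blue, the given strategy supplies the virtual Blue flow. Real Blue follows it, obtaining a flow $\tilde\rho_t$. Each agent at $x$ draws its action from $\tilde\rho_t(x,\cdot)/\mu_t^N(x)$. Afterwards, Red's realized state–action ED serves as the leader's flow for virtual Red. None of these rules refers to the team sizes.

In each leader–follower pair, $\xi_0=0$, and the later disturbances are $\pm\zeta_t$ for the real team. Lemma 2 applies, with Red's current actions included in $\mathcal F_t$ for the second pair. Proposition 1 now gives (C.1).

For Red, the history and Blue's policy determine Blue's conditional mean flow before anyone acts. Virtual Blue follows this flow, virtual Red replies by the given strategy, and real Red follows virtual Red. The same estimates apply. ∎

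*Proof of Theorem 1.* Apply Lemma 3 to optimal strategies in the $T$-step lower game. By Assumption 2, the expected real and virtual total rewards differ by at most $\Delta$. This proves (a) and (c).

For (b), define functions on pairs of EDs by $\hat J_T=0$ and
$$\hat J_t(\mu,\nu)=r_t(\mu,\nu)+\max_\pi\min_\sigma\mathbb E\,\hat J_{t+1}(\mu^N_{t+1},\nu^N_{t+1}).$$
Here Blue agents use the local policy $\pi(u|x)$ independently, and $\sigma$ ranges over Red's possible state–action counts. The maximum is attained, since the objective is a minimum of finitely many polynomials in $\pi$.

The maximizers form an identical Markov policy that guarantees $\hat J_0$. Against any identical Blue policy, Red can choose a minimizing $\sigma$ at each step and hold the reward to $\hat J_0$. Applying this to the policy in (c) gives $\hat J_0\ge\underline J^\infty_T-\Delta$. ∎

## D Proof of Theorem 2

*Sketch of Proof.* At the start of each block of time, Blue selects a profile by (W2) and then plays the internal game. Each block costs a constant. Red's exits cause further losses, but their total mass is bounded. Blocks of length about $\sqrt T$ balance the two costs.

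By scaling, assume $L=1$. The oscillation of $r$ is then at most $4$.

We also use *plain copying*, in which the follower copies the leader on their common mass and allocates the rest arbitrarily. Without disturbances, this gives $\|e_{t+1}\|\le\|e_t\|$. A settled follower restricted to internal pairs can copy just the internal part of that flow. The common flow then has mass at least $1-\|e_t\|/2-\rho_t(\mathcal E)$, so
$$\|e_{t+1}\|\le\|e_t\|+2\rho_t(\mathcal E).\tag{D.1}$$

### D.1 Proof of Proposition 2

Take two settled pairs at clock $0$ with the same profiles. In the internal game, emulate from one pair an optimal strategy for the other, using Algorithm 1. The backlogs stay zero, so only internal pairs are used. Also $\delta_t=0$, so the errors are at most $C\theta^t$. Hence the two values differ by at most $C$, for every $T$.

Let $I_T$ and $S_T$ be the infimum and supremum of $J_T^\circ$ over such pairs. Internal play preserves profiles. On multiples of $p$, the sequence $I_T$ is therefore superadditive and $S_T$ is subadditive. Since $S_T-I_T\le C$, Fekete's lemma gives a number $\underline\Lambda$ with $I_T\le T\underline\Lambda\le S_T$.

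Finally, represent profiles using one fixed clock-$0$ state in each core. Emulation by (D.1) shows that $J_T^\circ/T$ is $1$-Lipschitz in the profiles. So is its limit. ∎

### D.2 Proof of Proposition 3

**Step 1: The sets $A(m)$.** If $m'=m+\Gamma b$ with $b\ge0$, then
$$\|b\|\le\langle h,m-m'\rangle\le H.\tag{D.2}$$
So $A(m)$ is compact. It contains $m$, and $A(m')\subseteq A(m)$ for $m'\in A(m)$.

We show that $A$ is $1$-Lipschitz in Hausdorff distance. Given $m'=m+\Gamma b\in A(m)$, put $\gamma=m'+\mathrm{out}=m+\mathrm{in}$, where the inflow and outflow are those of $b$. Define a chain on nodes as follows. At $\kappa$, it stops with probability $m'(\kappa)/\gamma(\kappa)$. It takes each exit $(x,u)$ of $\kappa$ with probability $b(x,u)/\gamma(\kappa)$. If $\gamma(\kappa)=0$, it stops.

By Lemma 1(b), the expected number of exits is finite. Started at a core, the chain therefore stops at a core almost surely. Let $R$ be the stochastic matrix from starting cores to stopping cores.

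For any profile $\hat m$, the expected exit counts show that $\hat mR\in A(\hat m)$. The vector $\gamma$ solves the linear equations for the expected numbers of visits from $m$. These have a unique solution because the chain stops, so $mR=m'$. Hence $\|\hat mR-m'\|\le\|\hat m-m\|$.

**Step 2: Existence.** For $\lambda\in(0,1)$, the contraction principle gives a solution of
$$W_\lambda=\lambda\Lambda+(1-\lambda)Z_\lambda,\qquad Z_\lambda(m,n)=\max_{m'\in A(m)}\min_{n'\in A(n)}W_\lambda(m',n').$$
By Step 1, these functions obey the same Lipschitz bound as $\Lambda$. Along a sequence $\lambda\to0$, both converge uniformly to one function $W$. Each $Z_\lambda$ satisfies (W1), so $W$ does too.

If $m'$ attains the maximum, then
$$Z_\lambda(m,n)\le W_\lambda(m',n)\le\lambda\Lambda(m',n)+(1-\lambda)Z_\lambda(m,n).$$
Thus both $\Lambda(m',n)$ and $W_\lambda(m',n)$ are at least $Z_\lambda(m,n)$.

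If $n'$ minimizes $W_\lambda(m,\cdot)$ on $A(n)$, then
$$Z_\lambda(m,n)\ge W_\lambda(m,n')\ge\lambda\Lambda(m,n')+(1-\lambda)Z_\lambda(m,n).$$
Thus both $\Lambda(m,n')$ and $W_\lambda(m,n')$ are at most $Z_\lambda(m,n)$. Passing to convergent subsequences and using (W1) gives (W2) and (W3).

**Step 3: Comparison.** Let $W,W'$ be solutions for $\Lambda,\Lambda'$. Starting from $(m_0,n_0)$, choose $m_{k+1}$ by (W2) for $W$ at $(m_k,n_k)$. Then choose $n_{k+1}$ by (W3) for $W'$ at $(m_{k+1},n_k)$. By (W1),
$$\Lambda(m_{k+1},n_k)\ge W(m_0,n_0),\qquad \Lambda'(m_{k+1},n_{k+1})\le W'(m_0,n_0).$$
Both sequences converge, because (D.2) bounds their total movement. In the limit, $W(m_0,n_0)-W'(m_0,n_0)\le\max(\Lambda-\Lambda')$. This also proves uniqueness. ∎

### D.3 Completing the Proof

Write $W=W[\underline\Lambda]$, and let $\tau(\nu)$ be the transient mass of a population $\nu$.

**Lemma 4.** *If $n$ is a profile and $n\preceq[\nu]$, there is $n'\in A(n)$ with $n'\preceq[\nu]$ and $\|n'-[\nu]\|\le C\tau(\nu)$.*

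*Proof.* Hoffman's theorem [17] states that the distance from a point to a nonempty polyhedron $\{z:Bz\le d\}$ is at most a constant times the violation of the constraints. The constant depends only on $B$.

Write $[\nu]=n+\Gamma b$ with $b\ge0$. Consider the vectors $b'$ satisfying
$$0\le b'\le b,\qquad n+\Gamma b'\ge0,\qquad (\Gamma b')(x)=0\ \text{ for all transient }x.$$
The vector $0$ is feasible. The vector $b$ violates only the last constraints, by $\tau(\nu)$ in total. So some feasible $b'$ has $\|b-b'\|\le C\tau(\nu)$. Take $n'=n+\Gamma b'$. ∎

**Step 1: Settled initial conditions.** Let $m_0,n_0$ be the initial profiles, and put $w=W(m_0,n_0)$. We construct a Blue strategy in the lower game such that
$$\sum_{t<T}r(\mu_t,\nu_t)\ge Tw-C\sqrt T\quad\text{for all }T.\tag{D.3}$$

Divide time into blocks $k=1,2,\dots$ of length $pk$, with starting times $t_k$. Let $\epsilon_k$ be Red's total exit flow in block $k$. Then $\tau(\nu_{t_k})\le\epsilon_k$, and $\sum_k\epsilon_k\le H$ by (2).

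At time $t_k$, Lemma 4 gives $n_k\in A(n_{k-1})$ with
$$n_k\preceq[\nu_{t_k}],\qquad \|n_k-[\nu_{t_k}]\|\le C\epsilon_k.$$
The hypothesis of the lemma holds by induction, since $[\nu_t]$ increases in the order $\preceq$ by (1). Choose $m_k\in A(m_{k-1})$ by (W2) at $(m_{k-1},n_k)$. Then
$$\underline\Lambda(m_k,n_k)\ge W(m_k,n_k)=W(m_{k-1},n_k)\ge W(m_{k-1},n_{k-1})\ge w.$$

During block $k$, run a virtual internal game. Virtual Blue starts from any settled population with profile $m_k$, and plays optimally for $pk$ steps. Virtual Red starts from a settled population with profile $n_k$ within $C\epsilon_k$ of $\nu_{t_k}$, obtained by adjusting the mass in each core. It copies real Red as in (D.1), and so stays within $C\epsilon_k$ throughout the block. By Proposition 2, the virtual reward in the block is at least $pkw-C$.

Real Blue follows virtual Blue by a single run of Algorithm 1 across all blocks. The only disturbances are the virtual resets at the times $t_k$, and they satisfy $[\xi_{t_k}]=m_k-m_{k-1}$. Choose $j_{t_k}\ge0$ with $\Gamma j_{t_k}=m_k-m_{k-1}$, and put $j_t=0$ at other times. Then $M_t=0$ for all $t$, and $\omega_{t_k}\le2+H$ by (D.2). By Proposition 1, Blue's tracking errors sum to at most $C$ times the number of blocks.

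Up to time $T$ there are at most $C\sqrt T$ blocks, each of length at most $C\sqrt T$. The loss relative to $Tw$, including the last incomplete block, is therefore at most
$$C\sqrt T+C\sqrt T\sum_k\epsilon_k\le C\sqrt T.$$
This proves (D.3).

For Red, exchange the teams, use (W3), and use Red's optimal replies in the same lower internal game. Emulation respects the order of moves, so the construction holds the reward to $Tw+C\sqrt T$ for all $T$.

**Step 2: General initial conditions.** Fix $\varepsilon\in(0,1]$. Let $s$ be the first multiple of $p$ with $\tau(\mu_s)+\tau(\nu_s)\le\varepsilon$. Transient mass must take exits, so (2) gives $s\le2pH/\varepsilon$ in every play.

At time $s$, form settled populations $\mu',\nu'$ by moving the transient mass to fixed core states. Consider the auxiliary game that stops at time $s$ and pays $W([\mu'],[\nu'])$. It has perfect information and bounded length. By backward induction it has a value $G_\varepsilon$, and both teams have $\varepsilon$-optimal strategies.

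Each team can use such a strategy until time $s$. It then emulates its strategy from Step 1, started at $(\mu',\nu')$, by plain copying. The copying costs at most $2\varepsilon$ per step. Thus each team has one strategy that secures the average reward $G_\varepsilon$, for all $T$, up to
$$C\Big(\varepsilon+\frac1{\varepsilon T}+\frac1{\sqrt T}\Big).\tag{D.4}$$

**Step 3: Conclusion.** The bound (D.4) applies to $|\underline J^\infty_T/T-G_\varepsilon|$. Hence the upper and lower limits of $\underline J^\infty_T/T$ differ by at most $C\varepsilon$, for every $\varepsilon$. The limit $\underline G$ therefore exists, and $|\underline G-G_\varepsilon|\le C\varepsilon$.

Taking $\varepsilon=T^{-1/2}$ gives the first bound in (a), and Theorem 1 gives the second. For $T\ge\varepsilon^{-2}$, the error (D.4) is at most $C\varepsilon$. Applying Lemma 3 to the strategies of Step 2 proves (b). Step 1 proves (c). ∎

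## E Proof of Theorem 3

*Proof.* (a) The upper game is the lower game with the teams exchanged and reward $-r$. Conditions (W1)–(W3) are invariant under this exchange. Hence $\bar G=W[\bar\Lambda]$ at settled initial conditions, and Proposition 3 gives the upper bound. The lower bound follows from $\underline J^\infty_T\le\bar J^\infty_T$.

(b) If one team is rigid, its trajectory in the internal game does not depend on its choices. The order of moves is then irrelevant. So $\bar\Lambda=\underline\Lambda$, and (a) applies.

Suppose that neither team is rigid. Blue then has a state $x_0$ with internal actions $u_0,u_1$, and a state $x_1$, such that $f(x_1|x_0,u_0)\ne f(x_1|x_0,u_1)$. In the rest of the proof, states are named without their clocks.

Start Blue uniformly on the maximal end component containing $x_0$. Consider policies that choose internal actions uniformly, except that at $x_0$ they may shift up to half of the probability of $u_0$ to $u_1$, or conversely. Every resulting kernel dominates $P/2$.

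Under such policies, $\mu_t(x_0)$ is bounded below by a positive constant for all $t$. For $t<\ell$ this follows from $\mu_t\ge2^{-t}\mu_0P^t$. For $t\ge\ell$ it follows from Lemma 1(a), since each core of the component keeps mass at least $1/|\mathcal X|$.

Consequently there is $a>0$ such that, at every step, Blue can place $\mu_{t+1}(x_1)$ anywhere in some interval of length $a$. After decreasing $a$ if necessary, the same holds for Red and a state $y_1$. Take
$$r(\mu,\nu)=\cos\Big(\frac{2\pi}{a}\big(\mu(x_1)-\nu(y_1)\big)\Big).$$
The team that moves second knows its opponent's next population. It can therefore force its preferred extreme value of $r$ at every $t\ge1$. Thus $\underline G=-1$ and $\bar G=1$ at this settled initial condition. ∎
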